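\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{tcolorbox}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\def\R{\mathbb{R}}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{Simple MPEC Problems with Polynomial Data:\\ A Complexity Dichotomy at the Monotone Plus Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dempe, Dinh, Dutta and Pandit analysed an algorithm for the simple MPEC problem with a monotone plus lower level map, and asked whether this assumption can be removed. We show that for polynomial data it decides the complexity of the problem. Let the feasible set be given by linear inequalities and a fixed number of convex polynomial inequalities. If the map is monotone plus, a point within distance $\ve_0$ of the solution set can be computed in time polynomial in the input size and $\log(1/\ve_0)$, without compactness or a constraint qualification. For every monotone polynomial map which is not monotone plus, approximating the optimal value within $1/3$ is PosSLP-hard, already with one convex quartic constraint. Our main tool is an extension of Hoffman's bound to convex polynomial inequalities, with the optimal exponent and a constant independent of the right hand side. It also gives a sharp error bound for the dual gap function and a stopping criterion which certifies the distance to the solution set.
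\end{abstract}

\section{Introduction}
This article takes up a question from the work of Dempe, Dinh, Dutta and Pandit \cite{DDDP} on the simple MPEC problem (SMPEC for short). They proved convergence of a proximal penalization scheme when the lower level map is monotone plus. In their conclusion they ask how to remove this assumption, and they single out skew-symmetric affine maps as a case which ought to be accessible. They also look for a stopping criterion. Our aim is to show that these two issues are linked. Once an algorithm has to stop with a guaranteed accuracy, the monotone plus assumption marks a boundary in computational complexity.

The (SMPEC) problem is
\[
\min f(x)\quad\mbox{subject to}\quad x\in S_0:=\mbox{sol(VI}(F,C)).
\]
Here $f:\R^n\to\R$ is convex, $C$ is closed and convex, $F:\R^n\to\R^n$ is monotone on $\R^n$, and $S_0$ consists of the $x\in C$ with $\la F(x),y-x\ra\ge0$ for all $y\in C$. We write $S_1$ for the solution set of (SMPEC) and $f^*$ for its optimal value. The map $F$ is {\it monotone plus}, or paramonotone, if
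\[
\la F(x)-F(y),x-y\ra=0\ \Longrightarrow\ F(x)=F(y).
\]
Gradients of convex functions have this property, so the simple bilevel problem is included. The dual gap function is $g_D(x)=\sup_{y\in C}\la F(y),x-y\ra$.

Throughout, $F$ is a polynomial map and
\[
C=\{x: h_i(x)\le0,\ i=1,\dots,m\},\qquad f=\max_j f_j,
\]
with finitely many polynomials $h_i,f_j$ which are convex on $\R^n$. Monotonicity and convexity are assumed and are not tested. The coefficients are rational, and after rescaling we take them to be integers. The {\it size} $\sigma\ge n$ is the length of the input, with coefficients in binary and exponents in unary. Let $\Delta$ be the product of the degrees of all non-affine $h_i$ and $f_j$, and let $\Delta_C$ be the same product over the $h_i$ alone. If $k$ of these polynomials are non-affine, then $\Delta\le\sigma^k$.

We prove the following two statements.
\begin{enumerate}[(A)]
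\item If $F$ is monotone plus and $S_1\ne\emptyset$, then a point $x$ with $d(x,S_1)\le\ve_0$ and $|f(x)-f^*|\le\ve_0$ can be computed in time polynomial in $\sigma$, $\Delta$ and $\log(1/\ve_0)$ (Theorem \ref{alg}).
\item Fix any monotone polynomial map which is not monotone plus, and extend it by zero to additional variables. Then approximating $f^*$ within $1/3$ is PosSLP-hard, even if $f$ is affine and $C$ is compact with only one non-affine constraint (Theorem \ref{dich}).
\end{enumerate}
PosSLP is the problem of deciding whether an integer, built from $1$ by a given sequence of additions, subtractions and multiplications, is positive. It captures polynomial time computation with exact unit-cost arithmetic, it is at least as hard as the sum of square roots problem \cite{ABKM}, and it is not known to lie in NP. It is a standard barrier for exact semidefinite feasibility \cite{TV} and for approximating Nash equilibria in distance \cite{EY}. We complement (B) by an unconditional lower bound for penalization (Proposition \ref{slow}).

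Let us place these results among earlier work. Without the monotone plus assumption one can still make residuals small. Kaushik and Yousefian \cite{KY} give rates for averaged iterates, and Bo\c{t}, Chenchene and Hulett \cite{BCH} give last-iterate rates under a geometric condition on the lower level. On bounded sets the ellipsoid method reduces the gap of a monotone variational inequality in polynomial time \cite{NOR,AFSZ}. A small residual, however, need not locate $S_1$ or $f^*$. Zhang et al.\ \cite{ZCXZ} show that zero-respecting first order methods cannot guarantee an approximation of $f^*$ for general convex data. A H\"older error bound is therefore often assumed, as in \cite{CSJW}.

For polynomial data such bounds exist, but the general exponents deteriorate exponentially with $n$; see \cite{PN} for complementarity problems. For convex quadratic inequalities Wang and Pang \cite{WP} found an exponent governed by the degree of singularity. For convex polynomial inequalities of degree at most $d$, Borwein, Li and Yao \cite{BLY} obtained the exponent
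\[
\max\Big\{\tfrac{2}{(2d-1)^n+1},\ \tbinom{n-1}{\lfloor (n-1)/2\rfloor}^{-1}d^{-n}\Big\}.
\]
Theorem \ref{hoff} gives the optimal exponent $d^{-\min\{k,n\}}$ and, what matters more for us, controls the constant.

The closest work is that of Slot, Steurer and Wiedmer \cite{SSW}. They approximate the minimum value of a convex polynomial over a polyhedron in polynomial time, using a structure theorem for convex polynomials. Statement (A) allows non-gradient maps, nonlinear constraints and a second level, and it approximates the solution itself. They list the complexity of the exact decision problem for convex quartics as unknown. On the way to (B) we show that it is PosSLP-hard.

We shall use three known tools.
\begin{enumerate}[(T1)]
\item {\it Hoffman's bound} (see \cite[Theorem 10.5]{Sch}). Let $A$ be an integer matrix with $n$ columns and entries bounded by $H\ge1$ in absolute value. If $b$ is real and $\Pi=\{x:Ax\le b\}\ne\emptyset$, then $d(x,\Pi)\le(nH)^{n+1}\|(Ax-b)_+\|_\infty$ for all $x$.
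\item {\it The inequalities of Markov and Chebyshev} \cite{BE}. Let $p$ be a scalar or vector valued polynomial in one variable, of degree at most $e$, with $\|p\|\le1$ on $[0,1]$. Then $\|p'\|\le2e^2$ on $[0,1]$, and $\|p(\pm T)\|\le(6T)^e$ for $T\ge1$.
\item {\it The ellipsoid method.} Let $X=[-R,R]^n$. Let a monotone map $G$ and a convex function $\Phi$ be bounded by $\Lambda$ and $\Lambda$-Lipschitz on $2X$, and exactly computable at rational points in polynomial time. Then one can find a rational $x\in X$ with $\la G(x),x-y\ra\le\delta$ for all $y\in X$ \cite[Theorem 1.5]{AFSZ}, and a rational $\delta$-minimizer of $\Phi$ on $X$ \cite{GLS}. The time is polynomial in $n$, $\log(R\Lambda/\delta)$ and the length of the description of $G$ or $\Phi$.
\end{enumerate}

For $R\ge1$ let $B_R$ be the closed Euclidean ball of radius $R$ about the origin. We call a number $K\ge1$ {\it moderate} if $\log K\le P(\sigma+\log R)$ for a polynomial $P$ which does not depend on the instance. The letter $K$ always denotes a moderate number and may change at each occurrence, while constants with subscripts are fixed. For example, the data and their first three derivatives are bounded by $K$ on $B_R$. The notion is unchanged if $R$ is replaced by a moderate multiple of itself, or $\sigma$ by a fixed power of itself.

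The plan is as follows. Section 2 describes the directions in which a monotone polynomial map fails to be strictly monotone. Section 3 contains the error bounds and the stopping criterion. We prove (A) in section 4 and (B) in section 5. The results concern complexity: we have not optimized the polynomials involved, and we report no numerical experiments.

\section{Flat directions of a monotone polynomial map}
In this section $F$ is any monotone polynomial map and $e=\max\{1,\deg F\}$. The matrix $M(z)=F'(z)+F'(z)^T$ is positive semidefinite for every $z$. Put
\[
Q=(2\sigma)!\int_{[0,1]^n}M(z)\,dz,\qquad L=\ker Q .
\]
The integral of a monomial $z^\alpha$ is $1/\prod_i(\alpha_i+1)$, and this denominator divides $(2|\alpha|)!$. Thus $Q$ is a positive semidefinite integer matrix, computable in polynomial time. Its nonzero eigenvalues are at most $K$ and their product is a positive integer. Hence
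\begin{equation}\label{eig}
\la Qv,v\ra\ge K^{-1}\quad\mbox{for every unit vector } v\perp L .
\end{equation}
The next lemma is a counterpart for monotone maps of the structure theorem in \cite{SSW}.

\begin{Lemma}\label{flat}
\begin{enumerate}[(i)]
\item Let $v\in L$ and $w=F'(0)v$. Then $\la w,v\ra=0$ and, for all $x$,
\[
F(x+v)=F(x)+w,\qquad \la F(x),v\ra=\la F(0),v\ra-\la w,x\ra .
\]
\item Let $y\in B_R$, $x\in\R^n$ and $\rho=d(x-y,L)$. Then
\[
\la F(x)-F(y),x-y\ra\ge K^{-1}\min\{\rho^{e+1},\rho^2\}.
\]
In particular the left side is at least $K^{-1}(\rho^2-1)$, and it is at least $K^{-1}\rho^{e+1}$ if $x\in B_R$.
\item $F$ is monotone plus if and only if $F'(0)v=0$ for all $v\in L$.
\end{enumerate}
\end{Lemma}

\proof For a vector $v$ let $\partial_v$ be the derivative along $v$, and put
\[
a(z)=\partial_v\la F(z),v\ra=\tfrac12\la M(z)v,v\ra\ge0 .
\]
Differentiating $Mv=\partial_vF+\nabla\la F,v\ra$ gives
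\begin{equation}\label{id}
\partial_v^2F=\partial_v(Mv)-\nabla a .
\end{equation}

(i) If $v\in L$, the polynomial $a\ge0$ has zero integral over the cube. So $a\equiv0$ and $Mv\equiv0$. In particular $\la w,v\ra=0$, and \eqref{id} gives $F(tv)=F(0)+tw$. For all real $t$,
\begin{align*}
0&\le\la F(x)-F(tv),x-tv\ra\\
&=\la F(x)-F(0),x\ra-t\big[\la F(x)-F(0),v\ra+\la w,x\ra\big].
\end{align*}
The bracket must vanish, which is the second identity. Differentiating it gives $F'(x)^Tv=-w$. As $M(x)v=0$, we get $F'(x)v=w$, and the first identity follows.

(ii) By (i), the left side does not change when an element of $L$ is added to $x$. We may therefore assume that $x=y+\rho v$ with a unit vector $v\perp L$ and $\rho>0$. The polynomial $p(t)=\la F(y+tv)-F(y),v\ra$ is nondecreasing and $p(0)=0$. We first show that $p(1)\ge K^{-1}$. For this, let $0<\eta\le1$ satisfy $p(1)\le\eta^2$. It is enough to prove that $\eta\ge K^{-1}$.

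On the segment $[y,y+v]$, Markov's inequality gives $a=p'\le K\eta^2$. Since $\|Mv\|^2\le2\|M\|a$, we have $\|Mv\|\le K\eta$ there, and Markov's inequality again gives $\|\partial_v(Mv)\|\le K\eta$. Let $K_0$ be a moderate bound for $\|\nabla a\|$ and $\|\nabla^2a\|$ on $B_{R+2}$. For $z$ on the segment,
\[
0\le a\big(z-\nabla a(z)/K_0\big)\le a(z)-\|\nabla a(z)\|^2/(2K_0),
\]
so $\|\nabla a(z)\|\le K\eta$. By \eqref{id}, $\|\partial_v^2F\|\le K\eta$ on the segment.

Put $w=F'(y)v$ and $r(t)=F(y+tv)-F(y)-tw$. Then $\|r\|\le K\eta$ on $[0,1]$, and (T2) gives $\|r(\pm T)\|\le K\eta T^\sigma$ for $T\ge1$. Also $0\le\la w,v\ra=a(y)\le K\eta^2$. Let
\[
\psi(z)=\la F(z)-F(y),v\ra+\la w,z-y\ra .
\]
Monotonicity at the points $z$ and $y+tv$ reads
\[
t\psi(z)\le\la F(z)-F(y),z-y\ra+t^2\la w,v\ra-\la r(t),z-y-tv\ra .
\]
For $z\in[0,1]^n$ and $t=\pm T$ this gives $T|\psi(z)|\le K(1+\eta T^{\sigma+1})$. Choosing $T=\eta^{-1/(\sigma+1)}$ we obtain $|\psi|\le K\eta^{1/(\sigma+1)}$ on the cube. Since $\partial_v\psi=a+\la w,v\ra\ge a$,
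\[
\int_{[0,1]^n}a\ \le\int_{[0,1]^n}\partial_v\psi\ \le\ 2\sqrt n\,\max_{[0,1]^n}|\psi|\ \le\ K\eta^{1/(\sigma+1)} .
\]
The first integral is at least $K^{-1}$ by \eqref{eig}. Thus $\eta\ge K^{-1}$, as required.

Now apply (T2) to $t\mapsto p(\rho t)$. For $\rho\le1$ it gives $p(1)\le(6/\rho)^ep(\rho)$, and for $\rho\ge1$ it gives $p(1)\le2e^2p(\rho)/\rho$. As the left side in (ii) equals $\rho\,p(\rho)$, the estimate follows.

(iii) By (i) and (ii), $\la F(x)-F(y),x-y\ra=0$ exactly when $x-y\in L$, and in that case $F(x)-F(y)=F'(0)(x-y)$. \qed

\medskip
Part (iii) shows that one can test in polynomial time whether a monotone polynomial map is monotone plus. We next apply the lemma to gradients.

\begin{Lemma}\label{conv}
Let $h$ be a convex polynomial, let $L_h$ be the subspace $L$ belonging to $\nabla h$, and let $c=\nabla h(0)$. Then
\begin{align}
&h(x+v)=h(x)+\la c,v\ra &&(x\in\R^n,\ v\in L_h),\label{c1}\\
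&|h(x)-h(y)-\la c,x-y\ra|\le K\,d(x-y,L_h) &&(x,y\in B_R),\label{c2}\\
&h(x)\ge h(0)+\la c,x\ra+K^{-1}d(x,L_h)^2-1 &&(x\in\R^n).\label{c3}
\end{align}
If $h$ is affine, then $L_h=\R^n$. Otherwise, for $x,y\in B_R$,
\begin{equation}\label{c4}
h\Big(\frac{x+y}2\Big)\le\frac{h(x)+h(y)}2-K^{-1}d(x-y,L_h)^{\deg h}.
\end{equation}
\end{Lemma}

\proof For $v\in L_h$ we have $\nabla^2h(0)v=\frac12M(0)v=0$. So $\la\nabla h(x),v\ra=\la c,v\ra$ by Lemma \ref{flat}(i), which gives \eqref{c1}. Thus $h-\la c,\cdot\ra$ is invariant under $L_h$. It is $K$-Lipschitz on $B_{3R}$, and \eqref{c2} follows. With $z=(x+y)/2$ and $u=(x-y)/2$ we have
\begin{align*}
h(x)-h(0)-\la c,x\ra&=\int_0^1\la\nabla h(tx)-\nabla h(0),x\ra\,dt,\\
h(x)+h(y)-2h(z)&=\int_0^1\la\nabla h(z+tu)-\nabla h(z-tu),u\ra\,dt .
\end{align*}
Both integrands are nonnegative. Applying Lemma \ref{flat}(ii) for $t\in[\frac12,1]$ gives \eqref{c3} and \eqref{c4}. \qed

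\medskip
For the constraint $h_i$ we write $Q_i$, $L_i$, $c_i$ for these objects, and $d_i=\deg h_i$.

\section{SMPEC, Error Bounds and Stopping Criteria}
For a monotone plus map, $S_0$ and $S_1$ will turn out to be described by convex polynomial inequalities. Their left sides have integer coefficients, but their right sides are unknown real numbers, and the Slater condition typically fails. We therefore need an error bound which is uniform in the right hand side.

\begin{Theorem}\label{hoff}
Let $\beta\in\R^m$ and suppose that $\Sigma=\{x:h_i(x)\le\beta_i,\ i=1,\dots,m\}$ meets $B_R$. If $x\in B_R$, $\delta\ge0$ and $h_i(x)\le\beta_i+\delta$ for all $i$, then
\[
d(x,\Sigma)\le K\delta^{1/\Delta_C},
\]
where the moderate number $K$ does not depend on $\beta$. If more than $n$ constraints are non-affine, $\Delta_C$ may be replaced by the product of the $n$ largest degrees.
\end{Theorem}

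\proof Since $d(x,\Sigma)\le2R$, we may assume that $0<\delta\le1$. Let $\bar x$ be the projection of $x$ on $\Sigma$ and let $u=x-\bar x$. We select indices $i_1,i_2,\dots$ one at a time. After $j\ge0$ selections put
\[
V_j=L_{i_1}\cap\dots\cap L_{i_j},\qquad \delta_j=\max\{\delta,d(u,L_{i_1}),\dots,d(u,L_{i_j})\},
\]
with $V_0=\R^n$. By (T1), applied to the equations $Q_{i_1}v=\dots=Q_{i_j}v=0$, we have $d(u,V_j)\le K\delta_j$.

Let $J=\{i:V_j\subset L_i\}$. This set contains the selected indices and all affine constraints. The polyhedron
\[
\Pi=\{v\in V_j:\ \la c_i,v\ra\le\beta_i-h_i(\bar x)\ \mbox{ for all } i\in J\}
\]
contains $0$. For $i\in J$, \eqref{c2} gives
\[
\la c_i,u\ra\le h_i(x)-h_i(\bar x)+K\,d(u,V_j)\le\beta_i-h_i(\bar x)+K\delta_j .
\]
By (T1), the projection $u'$ of $u$ on $\Pi$ satisfies $\|u-u'\|\le K_1\delta_j$. Also $\|u'\|\le\|u\|$, so $z=\bar x+u'/2$ lies in $B_{4R}$. Since $u'/2\in\Pi$, \eqref{c1} shows that $z$ satisfies the constraints with index in $J$. There are two cases.

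\noindent{\bf Case (a):} $z\in\Sigma$. As $\bar x$ is the projection of $x$, we have $\la u,u'\ra\le0$. Hence $\|u\|\le\|u-u'\|\le K_1\delta_j$, and we stop.

\noindent{\bf Case (b):} $h_i(z)>\beta_i$ for some $i\notin J$. By \eqref{c4},
\[
\beta_i<h_i(z)\le h_i\Big(\frac{x+\bar x}2\Big)+K\delta_j\le\beta_i+\frac\delta2-K^{-1}d(u,L_i)^{d_i}+K\delta_j .
\]
So $d(u,L_i)^{d_i}\le K_2\delta_j$, and we select $i_{j+1}=i$.

The moderate numbers $K_1,K_2$ do not depend on $j$, on the selected indices or on $\beta$. Each selection uses a new non-affine constraint and lowers the dimension of $V_j$, so Case (a) is reached after at most $n$ selections. Put $D_j=d_{i_1}\cdots d_{i_j}$. We claim that $\delta_j\le K_2\delta^{1/D_j}$. This is clear for $j=0$. If it holds for $j$, then, because $d_{i_{j+1}}\ge2$ and $\delta\le1$,
\[
\delta_{j+1}\le\max\Big\{\delta_j,\ \big(K_2^2\delta^{1/D_j}\big)^{1/d_{i_{j+1}}}\Big\}\le K_2\delta^{1/D_{j+1}} .
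\]
On stopping we have $\|u\|\le K_1K_2\delta^{1/D_j}$, which proves the theorem. \qed

\medskip
In the rest of this section and in section 4, $F$ is monotone plus. Put $q=F(0)$. Lemma \ref{flat} then gives
\begin{equation}\label{mp}
F(x+v)=F(x),\qquad\la F(x),v\ra=\la q,v\ra\qquad(x\in\R^n,\ v\in L).
\end{equation}
Let $E$ be the integer matrix obtained by appending the row $q^T$ to $Q$. The following lemma is a quantitative form of the known description of the solution set of a paramonotone variational inequality \cite{Ius}.

\begin{Lemma}\label{sol}
Let $C$ be any closed convex set and let $\bar x\in S_0$. Then
\begin{equation}\label{S0}
S_0=\{x\in C:\ Ex=E\bar x\}.
\end{equation}
Moreover, if $\bar x\in B_R$ and $x\in C\cap B_R$, then
\begin{equation}\label{Eest}
\|E(x-\bar x)\|\le K\la F(x),x-\bar x\ra^{1/(e+1)} .
\end{equation}
\end{Lemma}

\proof The number $\eta=\la F(x),x-\bar x\ra$ is at most $K$. It is the sum of the nonnegative numbers $\la F(x)-F(\bar x),x-\bar x\ra$ and $\la F(\bar x),x-\bar x\ra$. Lemma \ref{flat}(ii) gives $\rho:=d(x-\bar x,L)\le K\eta^{1/(e+1)}$. By \eqref{mp}, $F(\bar x)-q$ is orthogonal to $L$, so $|\la q,x-\bar x\ra|\le\eta+K\rho$. This proves \eqref{Eest}.

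If $x\in S_0$, then $\eta=0$, and \eqref{Eest} with $R$ large gives $Ex=E\bar x$. Conversely, if $x\in C$ and $Ex=E\bar x$, then \eqref{mp} gives $\la F(x),y-x\ra=\la F(\bar x),y-\bar x\ra\ge0$ for all $y\in C$. \qed

\medskip
For any $x^*\in S_1$ we now have
\begin{equation}\label{S1}
S_1=\{x:\ h_i(x)\le0\ \mbox{for all }i,\quad f_j(x)\le f^*\ \mbox{for all }j,\quad Ex=Ex^*\}.
\end{equation}
Theorem \ref{hoff} applies to the systems \eqref{S0} and \eqref{S1}, with the exponents $1/\Delta_C$ and $1/\Delta$ respectively.

\begin{Theorem}\label{gap}
Let $F$ be monotone plus and let $S_0$ meet $B_R$. Then
\[
d(x,S_0)\le K\,g_D(x)^{1/((e+1)\Delta_C)}\quad\mbox{for all } x\in C\cap B_R .
\]
\end{Theorem}

\proof Let $\bar x\in S_0\cap B_R$ and $z=(x+\bar x)/2$. Then $\la F(z),z-\bar x\ra=\la F(z),x-z\ra\le g_D(x)$. By \eqref{Eest},
\[
\|E(x-\bar x)\|=2\|E(z-\bar x)\|\le Kg_D(x)^{1/(e+1)} .
\]
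It remains to apply Theorem \ref{hoff} to \eqref{S0}. \qed

\medskip
Both exponents are optimal. Take $e$ odd, $d_1,\dots,d_k$ even, and
\[
F(x)=(x_0^e,0,\dots,0),\qquad C=\{x\in\R^{k+1}:x_i^{d_i}\le x_{i-1},\ i=1,\dots,k\}.
\]
Then $S_0=\{0\}$. The point with $x_k=t>0$ at which all constraints are active has $x_0=t^{\Delta_C}$, so $g_D(x)\le t^{(e+1)\Delta_C}$, while $d(x,S_0)\ge t$. If we replace $x_0$ by the constant $0$ in the constraints, the same $x_1,\dots,x_k$ violate them by $t^{\Delta_C}$. This shows the optimality of Theorem \ref{hoff}.

We turn to stopping criteria. Let $\partial_\eta f$ be the $\eta$-subdifferential of $f$, and let $N_C^\eta(x)=\{\zeta:\la\zeta,y-x\ra\le\eta\ \mbox{for all } y\in C\}$. Each iteration of the (SMPEC) scheme in \cite{DDDP} produces a point $x\in C$ with
\begin{equation}\label{incl}
v\in F(x)+\ve\,\partial_\eta f(x)+N_C^\eta(x).
\end{equation}
Here $\ve>0$ is the penalty parameter, $\eta\ge0$ is the tolerance, and $v$ is the previous iterate minus $x$, divided by the step size. The following test uses only these quantities.

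\begin{tcolorbox}
{\bf Stopping Criterion:} Given $\ve_0\in(0,1)$, accept a point $x\in C\cap B_R$ satisfying \eqref{incl} if
\[
\theta:=\ve+\frac{\|v\|+\eta}{\ve}\ \le\ \Big(\frac{\ve_0}{K_3}\Big)^{(e+1)\Delta}.
\]
\end{tcolorbox}

\begin{Proposition}\label{stop}
Let $F$ be monotone plus and let $S_1$ meet $B_R$. For a suitable moderate $K_3$, every accepted point satisfies $d(x,S_1)\le\ve_0$.
\end{Proposition}

\proof We have $\ve\le\theta\le1$. Let $x^*\in S_1\cap B_R$. Taking the inner product of \eqref{incl} with $x-x^*$ gives
\[
\la F(x),x-x^*\ra+\ve\,(f(x)-f^*)\le2R\|v\|+2\eta\le2R\ve\theta .
\]
The first term is nonnegative, so $f(x)-f^*\le2R\theta$. Since $|f(x)-f^*|\le K$, we also get $\la F(x),x-x^*\ra\le K\theta$. By \eqref{Eest}, $x$ violates \eqref{S1} by at most $K\theta^{1/(e+1)}$. Theorem \ref{hoff} gives $d(x,S_1)\le K_3\theta^{1/((e+1)\Delta)}$. \qed

\medskip
The quotient $\|v\|/\ve$ also appears in the test proposed in \cite[section 3]{DDDP}. For a distance estimate the extra summand $\ve$ is needed. Indeed, for $C=\R$, $F(x)=x$ and $f(x)=(x-1)^2$, the point $2\ve/(1+2\ve)$ satisfies \eqref{incl} with $v=\eta=0$, whereas $S_1=\{0\}$.

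\section{Algorithm for the simple MPEC problem with a monotone plus map}
By \eqref{S0}, all that we need to learn from the lower level is the vector $Ex^*$. The algorithm first approximates this vector by solving a penalized variational inequality. It then minimizes $f$ with a penalty for leaving the resulting approximation of $S_0$. The integers $R$ and $K_*$ depend only on $\sigma$ and $\Delta$, and are specified in the proof of Theorem \ref{alg}.

\begin{tcolorbox}
{\bf Algorithm for the (SMPEC) problem}

Step 0. Compute $E$. Put $X=[-R,R]^n$, $\gamma=(\ve_0/K_*)^{\Delta}$ and $\delta=(\gamma/K_*)^{(e+1)\Delta}$.

Step 1. Let $\pi=\sum_i\max\{0,h_i\}^2$ and $G=F+\delta^{-2}\nabla\pi$. Find $\tilde x\in X$ with
\[
\la G(\tilde x),\tilde x-y\ra\le\delta\quad\mbox{for all } y\in X .
\]

Step 2. Return a $\gamma$-minimizer over $X$ of
\[
\Phi(x)=f(x)+\gamma^{-1}\max\big\{0,\,h_1(x),\dots,h_m(x),\,\|E(x-\tilde x)\|_\infty-\gamma\big\}.
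\]
\end{tcolorbox}

Since $C$ may be unbounded, we need a bound on the norm of some solution. The removal of constraints along recession directions in the next proof follows the existence proof of Belousov and Klatte \cite{BK}. For a gradient map and a rational polyhedron such a bound is due to \cite{SSW}.

\begin{Lemma}\label{small}
Let $F$ be monotone plus and let $\Sigma=\{x:h_i(x)\le\beta_i,\ i=1,\dots,m\}$, where the $\beta_i$ are real, $|\beta_i|\le B$ and $B\ge2$. If $\mbox{\rm VI}(F,\Sigma)$ has a solution, then it has one for which $\log(1+\|x\|)$ is bounded by a fixed polynomial in $\sigma$, $\Delta_C$ and $\log B$.
\end{Lemma}

\proof For an index set $I$, let $\Sigma_I$ be defined by the constraints in $I$, and let
\[
T_I=\{v:\ Qv=0,\ \la q,v\ra\le0,\ \mbox{and } Q_iv=0,\ \la c_i,v\ra\le0\ \mbox{for all } i\in I\}.
\]
If $x$ solves VI$(F,\Sigma_I)$ and $v\in T_I$, then $x+v\in\Sigma_I$, and so $\la q,v\ra=\la F(x),v\ra\ge0$. By Lemma \ref{sol},
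\begin{equation}\label{rec}
\la q,v\ra=0\quad\mbox{and}\quad x+v\ \mbox{solves VI}(F,\Sigma_I).
\end{equation}
We begin with $I=\{1,\dots,m\}$ and distinguish two cases.

\noindent{\bf Case (a):} $\la c_i,v\ra<0$ for some $v\in T_I$ and some non-affine constraint $i\in I$. By (T1) we may take $\la c_i,v\ra\le-1$ and $\|v\|\le K$. Let $I'=I\setminus\{i\}$. By \eqref{rec}, VI$(F,\Sigma_I)$ has a solution at which constraint $i$ is inactive. By convexity this point also solves VI$(F,\Sigma_{I'})$.

Conversely, let $x'$ solve VI$(F,\Sigma_{I'})$ and put $t=\max\{0,h_i(x')-\beta_i\}$. Since $T_I\subset T_{I'}$, the point $x'+tv$ solves VI$(F,\Sigma_{I'})$. It lies in $\Sigma_I$ by \eqref{c1}, so it solves VI$(F,\Sigma_I)$. If $\|x'\|\le N$ and $N\ge B$, its norm is at most $N'=K_4N^{d_i}$, where $K_4$ is moderate for $R=1$. Note that $K_4N'\le(K_4N)^{d_i}$.

We replace $I$ by $I'$ and repeat until Case (b) holds. A solution of norm at most $N\ge B$ for the final set $I$ then yields a solution of VI$(F,\Sigma)$ of norm at most $(K_4N)^{\Delta_C}$.

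\noindent{\bf Case (b):} $\la c_i,v\ra=0$ for all $v\in T_I$ and all non-affine $i\in I$. Suppose for the moment that $R\ge B$ and that there is a point $y\in\Sigma\cap B_R$. Let $x$ solve VI$(F,\Sigma_I)$ and put $\tau=d(x,T_I)$. For all $i\in I$ we have $\la c_i,x\ra\le h_i(x)-h_i(0)\le K$. For non-affine $i\in I$ we have $|\la c_i,x\ra|\le K\tau$, so \eqref{c3} gives $\|Q_ix\|^2\le K(1+\tau)$.

Let $\rho=d(x-y,L)$. Lemma \ref{flat}(ii) and the relation $F(y)-q\perp L$ give
\[
0\ge\la F(x),x-y\ra\ge\la q,x\ra-K(1+\rho)+K^{-1}(\rho^2-1).
\]
Hence $\la q,x\ra+K^{-1}\rho^2\le K$. By \eqref{rec}, $|\la q,x\ra|\le K\tau$. Therefore $\la q,x\ra\le K$ and $\|Qx\|^2\le K(1+\tau)$. We have bounded the violation by $x$ of every constraint defining $T_I$, and (T1) gives $\tau\le K\sqrt{1+\tau}$. Thus $\tau\le K$.

Consider the points $x'$ which satisfy the affine constraints in $I$, the equation $Ex'=Ex$, and the equations $Q_ix'=Q_ix$, $\la c_i,x'\ra=\la c_i,x\ra$ for non-affine $i\in I$. They all solve VI$(F,\Sigma_I)$, by \eqref{c1} and Lemma \ref{sol}. They form a nonempty polyhedron whose right hand sides are bounded by $K$. By (T1), one of them has norm at most $K$.

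It remains to supply $y$. When $F=0$ we have $Q=0$ and $q=0$, and the argument does not need $y$. Applying it to $F=0$ with $R=B$ gives a point of $\Sigma$ whose norm obeys a bound of the asserted form. We use this point as $y$ for general $F$. \qed

\begin{Theorem}\label{alg}
Let $F$ be monotone plus, let $S_1\ne\emptyset$ and let $\ve_0\in(0,1)$ be a power of $2$. The algorithm returns a rational point $x$ with
\[
d(x,S_1)\le\ve_0\quad\mbox{and}\quad|f(x)-f^*|\le\ve_0 .
\]
It is deterministic, and its number of bit operations is polynomial in $\sigma$, $\Delta$ and $\log(1/\ve_0)$.
\end{Theorem}

\proof Lemma \ref{small} gives a point $\bar x\in S_0$ of controlled norm. Apply the lemma again in the variables $(x,t)$, to the constant map $(0,1)$ and the constraints $h_i(x)\le0$, $Ex=E\bar x$, $f_j(x)-t\le0$. By \eqref{S0}, the solution set of this variational inequality is $S_1\times\{f^*\}$. We obtain $x^*\in S_1\cap B_R$ with $R=2^{P(\sigma+\Delta)}$ for a fixed integer polynomial $P$. This is the $R$ used in Step 0.

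Since $\pi$ is convex and $\pi(x^*)=0$, Step 1 with $y=x^*$ gives
\[
\la F(\tilde x),\tilde x-x^*\ra+\delta^{-2}\pi(\tilde x)\le\delta .
\]
Thus $\la F(\tilde x),\tilde x-x^*\ra\le\delta$ and $h_i(\tilde x)\le K\delta$ for all $i$. By Theorem \ref{hoff}, the projection $\hat x$ of $\tilde x$ on $C$ satisfies $\|\hat x-\tilde x\|\le K\delta^{1/\Delta}$. Hence $\la F(\hat x),\hat x-x^*\ra\le K\delta^{1/\Delta}$. Applying \eqref{Eest} to $\hat x$ we get
\[
\|E(\tilde x-x^*)\|\le K_5\,\delta^{1/((e+1)\Delta)} .
\]
If $K_*\ge K_5$, the right side is at most $\gamma$, and so $\Phi(x^*)=f^*$.

The output therefore satisfies $\Phi(x)\le f^*+\gamma$. It follows that $f(x)\le f^*+\gamma$, and that the maximum in the definition of $\Phi(x)$ is at most $\gamma(f^*-f(x)+\gamma)\le K\gamma$. So $x$ violates \eqref{S1} by at most $K\gamma$. Theorem \ref{hoff} and the Lipschitz continuity of $f$ on bounded sets give
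\[
d(x,S_1)+|f(x)-f^*|\le K_6\gamma^{1/\Delta}.
\]
The moderate numbers $K_5,K_6$ do not depend on $\gamma,\delta\in(0,1)$. We take $K_*=2^{P'(\sigma+\Delta)}$, with a fixed integer polynomial $P'$ such that $K_*\ge\max\{K_5,K_6\}$. This gives the stated accuracy.

Finally, $G$ is monotone and $\Phi$ is convex. The logarithms of $1/\gamma$, of $1/\delta$, and of the bounds and Lipschitz constants of $G$ and $\Phi$ on $2X$ are polynomial in $\sigma$, $\Delta$ and $\log(1/\ve_0)$. The running time follows from (T3). \qed

\medskip
A polynomial dependence on $\Delta$ cannot be avoided. The Khachiyan-type constraints $x_0\ge2$ and $x_{i-1}^{d_i}\le x_i$, $i=1,\dots,k$, force $x_k\ge2^{\Delta_C}$, so merely writing the answer takes about $\Delta_C$ bits.

\section{The simple MPEC problem without the monotone plus assumption}
If $F$ is not monotone plus, there is a direction $v$ along which $\la F,v\ra$ is constant, while it varies linearly along another direction $w$. An arbitrarily small displacement along $w$ can then move the solution from one end of a segment to the other. We shall produce this displacement as the minimum of a convex quartic.

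An instance of PosSLP is a list of integers $V_0=1,V_1,\dots,V_N$, in which each $V_l$ with $l\ge1$ is specified as the sum, difference or product of two earlier ones. The question is whether $V_N>0$. Replacing the output by $2V_N-1$, we assume that $V_N\ne0$. We first simulate this computation with the function
\[
\chi(a)=\frac{a^2}{1+a^2}.
\]
Scaling a circuit by a doubly exponentially small number is a familiar device in such reductions; see \cite{EY,TV}. The reason for choosing $\chi$ will appear in Proposition \ref{quartic}. For a polynomial, $\|\cdot\|_1$ denotes the sum of the absolute values of its coefficients.

\begin{Lemma}\label{net}
From an instance of PosSLP one can compute in polynomial time an integer $W$, rational affine functions $a_j(p_1,\dots,p_{j-1})$ for $j=1,\dots,W$, and rational linear forms $o(p)$, $t(p)$ with the following properties. With $\kappa=1/(204W^2)$,
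\[
\|a_j\|_1\le\kappa,\qquad\|o\|_1\le1,\qquad\|t\|_1\le1 .
\]
At the point $p^*$ defined recursively by $p_j^*=\chi(a_j(p^*))$, the number $o(p^*)$ has the sign of $V_N$, and
\[
0<t(p^*)\le|o(p^*)|\le1,\qquad t(p^*)\le2^{-2^N}.
\]
\end{Lemma}

\proof We construct vectors $y^0=(1)$ and $y^{l+1}=(A_ly^l)^2$, the square being taken componentwise, such that each of $V_0,\dots,V_l$ is the value at $y^l$ of a linear form of norm at most $1$. Given $y^l$, each $V_j$ with $j\le l+1$ is a product $\alpha\beta$ of values of linear forms whose norms add up to at most $3$. Indeed, we use $V_j\cdot V_0$ for $j\le l$, and $(V_a\pm V_b)\cdot V_0$ or $V_a\cdot V_b$ for $j=l+1$. Let the forms $\alpha\pm\beta$ be the rows of $A_l$. The identity $\alpha\beta=\frac14((\alpha+\beta)^2-(\alpha-\beta)^2)$ completes the step. Thus $y^l$ has $2l+2$ coordinates for $l\ge1$, the rows of $A_l$ have norm at most $3$ and entries in $\frac14\mathbb Z$, and $V_N=\la b,y^N\ra$ with $\|b\|_1\le1$.

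Put $W=2N+3+\sum_{l=1}^N(2l+2)$ and $\lambda=\kappa/3$. The first coordinates of $p^*$ are
\[
t_j=\chi(\lambda t_{j-1}),\quad j=1,\dots,2N+3,\qquad\mbox{where } t_0=1 .
\]
They are positive. Writing $\vartheta=t_{N+1}$, we have $\vartheta\le\lambda^{2^{N+1}}$ and $t_{2N+3}\le\vartheta^{2^{N+2}}$. The remaining coordinates of $p^*$ are those of the vectors $\xi^1,\dots,\xi^N$ given by
\[
\xi^0=(\vartheta),\qquad\xi^{l+1}=\chi(\lambda A_l\xi^l).
\]
This defines the functions $a_j$. Let $t$ be the coordinate $t_{2N+3}$ and let $o$ be the form $\la b,\xi^N\ra$.

Compare $u^l=\vartheta^{-2^l}\xi^l$ with $\bar u^l=\lambda^{2^{l+1}-2}y^l$. Both equal $1$ for $l=0$, and componentwise
\[
\bar u^{l+1}=(\lambda A_l\bar u^l)^2,\qquad u^{l+1}=\frac{(\lambda A_lu^l)^2}{1+\vartheta^{2^{l+1}}(\lambda A_lu^l)^2}.
\]
By induction all their entries lie in $[0,1]$, and
\[
\|u^{l+1}-\bar u^{l+1}\|_\infty\le\kappa^4\vartheta^2+2\kappa^2\|u^l-\bar u^l\|_\infty\le\vartheta^2 .
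\]
Now $\la b,\bar u^N\ra=\lambda^{2^{N+1}-2}V_N$ has absolute value at least $\vartheta$. Hence $o(p^*)$ has the sign of $V_N$, and
\[
1\ge|o(p^*)|\ge\vartheta^{2^N}(\vartheta-\vartheta^2)\ge\vartheta^{2^{N+2}}\ge t(p^*).
\]
Finally $t(p^*)\le\vartheta\le2^{-2^N}$. \qed

\medskip
The sum of the squared residuals of a recursion is usually not convex. In our case the points $(a,a^2)/(1+a^2)$ lie on a circle. This provides a redundant quadratic equation whose square restores convexity without moving the minimizer.

\begin{Proposition}\label{quartic}
From an instance of PosSLP one can compute in polynomial time a rational polynomial $\phi$ of degree four, with $\nabla^2\phi\succeq I$ everywhere, whose minimum value $\phi^*$ has the sign of $V_N$. Moreover $|\phi^*|\le2^{-2^N}$, and the minimizer lies in the cube $\{\|z\|_\infty\le1\}$.
\end{Proposition}

\proof With the notation of Lemma \ref{net}, let $z=(s,p)\in\R^W\times\R^W$ and
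\[
\phi(z)=\sum_{j=1}^W\Big[(s_j-a_j+a_jp_j)^2+(p_j-a_js_j)^2\Big]+\Big(\|z\|^2-\sum_{j=1}^Wa_js_j\Big)^2+\kappa\,o\,t^2 .
\]
Since $\|\cdot\|_1$ is submultiplicative,
\[
\big\|\phi-\|z\|^2-\|z\|^4\big\|_1\le(8+3)W\kappa+5W^2\kappa+\kappa\le17W^2\kappa=\tfrac1{12}.
\]
The Hessian of a monomial of degree at most four has norm at most $12(1+\|z\|^2)$. The Hessian of $\|z\|^2+\|z\|^4$ dominates $(2+4\|z\|^2)I$. Therefore $\nabla^2\phi\succeq I$.

Let $z^*=(s^*,p^*)$, where $s_j^*=a_j/(1+a_j^2)$. Here and below $a_j$, $o$ and $t$ are evaluated at $p^*$. Then
\[
s_j^*=a_j(1-p_j^*),\qquad p_j^*=a_js_j^*=(s_j^*)^2+(p_j^*)^2 ,
\]
so the first sum and the square following it in $\phi$ vanish at $z^*$, together with their gradients. Hence
\[
\phi(z^*)=\kappa\,o\,t^2,\qquad\|\nabla\phi(z^*)\|\le\kappa(t^2+2|o|t)\le3\kappa|o|t .
\]
By strong convexity,
\[
|\phi^*-\kappa\,o\,t^2|\le\tfrac92\kappa^2o^2t^2\le\tfrac12\kappa|o|t^2 .
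\]
So $\phi^*$ has the sign of $o$, and $|\phi^*|\le t\le2^{-2^N}$. The minimizer is within $3\kappa$ of $z^*$, and $\|z^*\|_\infty\le\kappa$. \qed

\medskip
In particular it is PosSLP-hard to decide whether a single convex quartic inequality has no solution. This explains why Theorem \ref{alg} assumes solvability. We can now state the dichotomy.

\begin{Theorem}\label{dich}
Fix a monotone polynomial map $F:\R^\nu\to\R^\nu$ with integer coefficients and an integer $k\ge1$. Consider the solvable (SMPEC) problems in variables $(x,z)$, with $z$ of any dimension, whose lower level map is $(F(x),0)$ and in which at most $k$ of the $h_i,f_j$ are non-affine.
\begin{enumerate}[(a)]
\item If $F$ is monotone plus, the optimal value and a solution can be approximated within $\ve_0$ in time polynomial in $\sigma$ and $\log(1/\ve_0)$.
\item If $F$ is not monotone plus, it is PosSLP-hard to distinguish $f^*=1$ from $f^*=0$. This holds even when $f$ is affine, $C$ is compact, and the only non-affine constraint is a convex quartic which holds strictly at some point of $C$.
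\end{enumerate}
\end{Theorem}

\proof (a) The extended map is monotone plus and $\Delta\le\sigma^k$, so Theorem \ref{alg} applies.

(b) By Lemma \ref{flat}(iii) there is an integer vector $v\in L$ with $w=F'(0)v\ne0$. By Lemma \ref{flat}(i), $w\perp v$, and there is a rational point $x_0$ with $\la F(x_0),v\ra=0$. Replacing $x_0$ by $x_0+Tv$ preserves this equation and adds $T\|w\|^2$ to $\la F(x_0+\alpha v+\beta w),w\ra$. Taking a large integer $T$, we arrange that
\begin{equation}\label{plane}
\la F(x),v\ra=-\beta\|w\|^2,\qquad\la F(x),w\ra>0
\end{equation}
for all $x=x_0+\alpha v+\beta w$ with $0\le\alpha\le1$ and $|\beta|\le1$. These choices depend only on $F$.

Given an instance of PosSLP, take $\phi$ from Proposition \ref{quartic} and put
\[
C=\{(x_0+\alpha v+\beta w,\ z):\ 0\le\alpha\le1,\ |\beta|\le1,\ \|z\|_\infty\le1,\ \phi(z)\le\beta\}.
\]
The coordinates $\alpha=\la v,x-x_0\ra/\|v\|^2$ and $\beta=\la w,x-x_0\ra/\|w\|^2$ are rational affine functions of $x$, so $C$ has the required form. Let $f=\alpha$.

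On $C$ the pair $(\alpha,\beta)$ ranges over the rectangle $[0,1]\times[\phi^*,1]$. By \eqref{plane}, the variational inequality says that
\begin{equation}\label{rect}
-\beta\|w\|^2(\alpha'-\alpha)+\la F(x),w\ra(\beta'-\beta)\ge0
\end{equation}
for all $(\alpha',\beta')$ in this rectangle. This is equivalent to $\beta=\phi^*$, together with $\alpha=1$ if $\phi^*>0$ and $\alpha=0$ if $\phi^*<0$. The constraint $\phi(z)\le\phi^*$ then determines $z$. Thus $S_0$ is a single point, $f^*=1$ if $V_N>0$, and $f^*=0$ otherwise. \qed

\medskip
Part (b) applies to $F(x)=Ax+q$ for every nonzero skew-symmetric rational matrix $A$ and rational $q$, which is the case singled out in \cite{DDDP}. The same instances show, without any complexity assumption, that Theorem \ref{gap} and Proposition \ref{stop} fail for every map which is not monotone plus.

\begin{Proposition}\label{slow}
Let $F$ be as in Theorem \ref{dich}(b). There is a constant $c>0$ such that, for every $N\ge1$, some instance of the form described there, of size polynomial in $N$, has a point $\hat x\in C$ with
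\[
d(\hat x,S_0)\ge1,\qquad f(\hat x)=f^*-1,\qquad g_D(\hat x)\le c\,2^{-2^N}.
\]
Moreover $\hat x$ satisfies \eqref{incl} with zero left side and $\eta=0$ for every $\ve\ge c\,2^{-2^N}$.
\end{Proposition}

\proof Use the construction above for a program of length $N$ with $V_N=1$, so that $0<\phi^*\le2^{-2^N}$. Put $c=\|w\|^2$ and let $\hat x$ be the point of $C$ with $\alpha=0$ and $\beta=\phi^*$. Its distance from $S_0$ is $\|v\|\ge1$. At $\hat x$ the left side of \eqref{rect} is at least $-c\phi^*\alpha'$. By monotonicity, $g_D(\hat x)\le c\phi^*$. Adding $\ve\nabla f$ to the map adds $\ve\alpha'$ to the left side of \eqref{rect}, which makes it nonnegative when $\ve\ge c\phi^*$. \qed

\medskip
Hence the exact proximal penalization scheme of \cite{DDDP}, started at $\hat x$, does not move until the penalty parameter falls below $c\,2^{-2^N}$. With parameters decaying like a power of the iteration count, this takes doubly exponentially many iterations in $N$.

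\section{Conclusion}
For polynomial data, a monotone plus map reduces the lower level problem to finding the right hand side of one linear system, and the uniform error bound shows that an approximation of it suffices. For any other monotone polynomial map, one convex quartic constraint lets the solution depend on the exact outcome of an arithmetic circuit. This does not rule out asymptotic convergence without the monotone plus assumption. It concerns the cost of reaching and certifying a given accuracy. We close with three questions which we have not settled.
\begin{enumerate}
\item Can the problems in Theorem \ref{dich}(b) be solved in polynomial time with an oracle for PosSLP? This would determine their complexity exactly.
\item Our constants are worst-case bounds. For which structured problems is the constant in the stopping criterion small enough for practical use?
\item As in \cite{DDDP}, we assumed monotonicity on all of $\R^n$, and Lemma \ref{flat} uses this. Which parts of the theory survive for maps that are monotone only near $C$?
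\end{enumerate}

\end{document}
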